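# A Short Proof of Statistical Mixing Guarantees for Contractive Echo State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir readout is fitted to one dependent trajectory, so its accuracy depends on how fast the reservoir forgets. Singh and Raman proved that, for a contractive reservoir with curvature gap $\kappa$, ridge regression on $T$ states obeys error bounds with effective sample size $\kappa T$. We give a short, self-contained proof of their theorem. After interpolating the partial sums linearly, one integration by parts gives a linear Grönwall inequality for an exponential moment. This calculation treats scalar, vector and Gram-matrix averages together, without martingales, blocking or covering nets. It also gives explicit constants and removes three features of the original statement: the dimension term, the stationary start, and the smallness condition on the Gram error.

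## 1 Introduction

An echo state network keeps its recurrent weights fixed and learns only a linear readout [6]. Training is therefore easy, but the training samples are consecutive states of one dynamical system. How many independent samples are they worth? Singh and Raman [15] answer this for contractive reservoirs with i.i.d. inputs. Their main theorem [15, Theorem 5.2] bounds the errors of the empirical moments and of the ridge weights at rate $(\kappa T)^{-1/2}$, where $\kappa$ is the coarse Ricci curvature [11] of the state chain. This paper shows that elementary calculus suffices to prove it.

**Where the difficulty lies.** Geometric forgetting follows at once from contraction. The work lies in obtaining exponential tails with the *first* power of $\kappa$. The usual martingale approximation has worst-case increments of order $1/\kappa$, so Azuma's inequality gives only $\kappa^2T$ in the exponent. To reach $\kappa T$, the proof in [15] splits time into $\lceil1/\kappa\rceil$ residue classes, applies Hoeffding's lemma to a Doob martingale on each, and recombines the classes by Hölder's inequality. Two covering arguments then pass from scalars to vectors and matrices.

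**Closest earlier work.** Our argument descends from Rio's method of expanding a function of a dependent sum and conditioning the future on the present [13, Chapter 2]. Dedecker and Doukhan [1] developed that method, and Dedecker and Merlevède [2] extended it to smooth Banach spaces. Together with geometric forgetting, Theorem 2.1 and Corollary 3.2 of [2] already give our concentration inequality for stationary chains, up to constants. Their proof bounds every polynomial moment by induction on the sample size, solves a nonlinear integral inequality at each step, and then optimizes the order of the moment.

For real-valued sums, Delyon [3] proves exponential inequalities with correction terms built from conditional moments. To our recollection, his argument also uses interpolation and a differential inequality for the Laplace transform, so we claim no priority for that idea in the scalar case. The potential $\cosh\|z\|$ and its second-derivative bound come from Pinelis's work on martingales [12].

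**Other recent routes.** The Poisson-equation method [5] has been extended to Wasserstein-ergodic chains [14] and to Hilbert-valued observables of uniformly ergodic chains [9]. Used here with worst-case increments, it loses the factor $\kappa$ described above. The curvature bounds of Joulin and Ollivier [7] use local diffusion scales in place of the diameter. Zanetti [17] obtains the exponent $\kappa T$ for matrix observables, even for time-inhomogeneous chains, using a many-matrix Golden–Thompson inequality and recursive centering. Kachaiev [8] gives a short proof of the sharp Hoeffding inequality under an $L^2$ spectral gap, but a contractive reservoir need not have such a gap (Appendix B.2).

**The argument in brief.** Let $S_t$ be the interpolated sum of a centered observable, scaled so that its slope $\dot S_t$ has norm at most $\theta$. For $\Phi(z)=\cosh\|z\|$,

$$\Phi(S_t)=1+\int_0^t\big\langle\nabla^2\Phi(S_s)\,\dot S_s,\;S_t-S_s\big\rangle\,ds .$$

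The Hessian has norm at most $\Phi(S_s)$. By geometric forgetting, the conditional mean of $S_t-S_s$ has norm at most $\theta/\kappa$. Grönwall's lemma therefore gives $\mathbb E\Phi(S_T)\le e^{\theta^2T/\kappa}$. Only one factor in the integrand involves the future, which is why $1/\kappa$ appears only once.

**Contributions.**

- **A shorter proof.** One identity and one linear integral inequality replace the subsampling, martingale, Hölder and covering steps of [15]. They also replace the induction and moment optimization of [2].
- **The full theorem.** We keep the true curvature $\kappa$, which may exceed the gap certified by the Lipschitz constant of the updates. No result of [15] and no concentration inequality is assumed.
- **Stronger conclusions at no extra cost.** The bounds hold for every initial law, sample size and regularization parameter. They have no explicit dimension term, and they control the Gram matrix in Frobenius norm.

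Sections 2–5 state the results, and Appendix A proves them.

## 2 Setting and Notation

### 2.1 The driven reservoir

Let $X\subset\mathbb R^N$ be compact, with Euclidean distance $d$ and diameter $D_X$. We take $D_X>0$, since otherwise every error below is zero. Each symbol $s$ of a finite alphabet $\Sigma$ defines a map $F_s:X\to X$, and the state follows $x_{t+1}=F_{U_t}(x_t)$.

**Assumption 2.1 (Contraction and independent inputs).** *Every $F_s$ is $L$-Lipschitz for a common $L\in(0,1)$. The inputs $U_0,U_1,\dots$ are i.i.d. and independent of $x_0$.*

Thus $(x_t)$ is a Markov chain. Write $P(x,\cdot)$ for the law of $F_{U_0}(x)$, and put $P\psi(x)=\mathbb E\,\psi(F_{U_0}(x))$. The distance $W_1(\mu,\mu')$ is the infimum of $\mathbb E\,d(Z,Z')$ over all couplings of $Z\sim\mu$ and $Z'\sim\mu'$. The curvature gap is

$$\kappa:=1-\sup_{x\ne x'}\frac{W_1(P(x,\cdot),P(x',\cdot))}{d(x,x')}. \tag{1}$$

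Vector norms are Euclidean. For matrices, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ denote the Frobenius and operator norms.

### 2.2 Features, targets and readouts

**Assumption 2.2 (Regularity of the observables).** *The feature map $\phi:X\to\mathbb R^p$ is $L_\phi$-Lipschitz with $\|\phi\|\le B$. The target $y:X\to\mathbb R$ is $L_y$-Lipschitz with $|y|\le Y$.*

These two assumptions are those of [15]. For a function $\psi$ on $X$, write $\overline\psi_T=T^{-1}\sum_{t=1}^T\psi(x_t)$ and $\pi(\psi)=\int\psi\,d\pi$, where $\pi$ is the invariant law of Lemma 3.1. Set

$$G=\pi(\phi\phi^\top),\qquad b=\pi(\phi y),\qquad G_T=\overline{(\phi\phi^\top)}_T,\qquad b_T=\overline{(\phi y)}_T .$$

For $\lambda>0$, the population and empirical ridge weights are

$$w_\lambda^\star=(G+\lambda I)^{-1}b,\qquad \widehat w_{\lambda,T}=(G_T+\lambda I)^{-1}b_T .$$

The former minimizes $\mathcal R_\lambda(w)=\pi\big((w^\top\phi-y)^2\big)+\lambda\|w\|^2$.

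## 3 Contraction and Mixing of the Reservoir Chain

The dynamics enter only through the following standard lemma. We prove it in Appendix A.1, constructing $\pi$ by backward iteration [10, 4].

**Lemma 3.1 (Geometric forgetting).** *Under Assumption 2.1, $W_1(\mu P,\mu'P)\le L\,W_1(\mu,\mu')$ for all laws $\mu,\mu'$ on $X$, and so $1-L\le\kappa\le1$. There is exactly one invariant law $\pi$. Every $K$-Lipschitz $\psi:X\to\mathbb R^n$ satisfies*

$$\|P^j\psi(x)-\pi(\psi)\|\le KD_X(1-\kappa)^j\qquad(x\in X,\ j\ge0), \tag{2}$$

*with the convention $0^0=1$.*

## 4 Concentration and Effective Sample Size in Any Dimension

One inequality covers every average needed to train the readout.

**Theorem 4.1 (Concentration of time averages).** *Under Assumption 2.1, let $x_0$ have any law, and let $\psi:X\to\mathbb R^n$ be $K$-Lipschitz with $K>0$. For every integer $T\ge1$ and every $\varepsilon>0$,*

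$$\mathbb P\big(\|\overline\psi_T-\pi(\psi)\|\ge\varepsilon\big)\le2\exp\left(-\frac{\kappa T\varepsilon^2}{4K^2D_X^2}\right). \tag{3}$$

**Relation to the original statements.** Taking $n=1$ gives [15, Theorem 4.1] with $c=1/4$, since $\min\{u^2,u\}\le u^2$. For general $n$, the deviation is at most $2KD_X\sqrt{\log(2/\delta)/(\kappa T)}$ with probability at least $1-\delta$. Because $\log(2/\delta)\le n+\log(1/\delta)$, this gives [15, Proposition 4.2]. The choices $\psi=\phi y$ and $\psi=\phi\phi^\top$, whose Lipschitz constants are computed in Appendix A.3, give Corollary 4.4 and Theorem 4.5 there.

**Numerical constants.** The theorems of [15] leave their absolute constants unspecified. The scalar lemma behind them has $(1-e^{-1})^2\approx0.400$ in place of our $1/4$. Appendix B.1, which is not needed for the main theorem, shows that our method gives $\sqrt2-1\approx0.414$ in that case.

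## 5 Finite-Sample Readout Guarantees

### 5.1 The main theorem

Following [15], put

$$A_\lambda=D_X\left(\frac{YL_\phi+BL_y}{\lambda}+\frac{B^2YL_\phi}{\lambda^2}\right),\qquad K_\lambda=(B^2+\lambda)A_\lambda^2 .$$

**Theorem 5.1 (Ridge estimation from one trajectory).** *Let Assumptions 2.1 and 2.2 hold, and let $x_0$ have any law. Fix $T\ge1$ and $\delta\in(0,1)$, and set*

$$\eta=\sqrt{\frac{\log(4/\delta)}{\kappa T}} .$$

*On an event of probability at least $1-\delta$, both of the following hold.*

1. ***Moments.***
$$\|b_T-b\|\le2(YL_\phi+BL_y)D_X\,\eta,\qquad \|G_T-G\|_{\rm F}\le4BL_\phi D_X\,\eta. \tag{4}$$

2. ***Weights and risk.*** *For every $\lambda>0$,*
$$\|\widehat w_{\lambda,T}-w_\lambda^\star\|\le4A_\lambda\eta,\qquad \mathcal R_\lambda(\widehat w_{\lambda,T})-\mathcal R_\lambda(w_\lambda^\star)\le16K_\lambda\eta^2. \tag{5}$$

**Recovering the theorem of Singh and Raman.** Theorem 5.2 of [15] asserts the moment and weight bounds with an absolute constant $C$, with the operator norm, and with $\eta$ replaced by

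$$\eta_{T,\delta}=\max\left\{\sqrt{\frac{p+\log(2/\delta)}{\kappa T}},\ \frac{p+\log(2/\delta)}{\kappa T}\right\}.$$

Since $\log2<1\le p$, we have $\eta\le\eta_{T,\delta}$. Also $\|\cdot\|_{\rm op}\le\|\cdot\|_{\rm F}$. Their theorem therefore follows with $C=4$, and its hypotheses $x_0\sim\pi$ and $\|G_T-G\|_{\rm op}\le\lambda/2$ can be dropped.

### 5.2 Sufficient training length

By (5), the regularized excess risk is at most $\varepsilon$ with probability at least $1-\delta$ once

$$T\ge\frac{16K_\lambda\log(4/\delta)}{\kappa\,\varepsilon}.$$

This implies the design rule (30) of [15], and no initial states need be discarded. When $\kappa$ is unknown, it may be replaced by $1-L$.

## 6 Conclusion, Limitations, and Outlook

The effective sample size $\kappa T$ follows from a geometric series, an integration by parts and Grönwall's lemma. The proof of Theorem 4.1 uses only the Markov property and (2). It therefore applies to any chain on a compact metric space with an invariant law and positive curvature, including the augmented chain for contractive Markov inputs in [15, Appendix C].

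**Limitations and outlook.** The contribution is the proof: as noted above, the order of the bound (3) was already obtainable from [2]. Although $p$ does not appear in Theorem 5.1, the constants $B$, $L_\phi$ and $D_X$ may grow with the size of the network. We have not optimized the dependence on $\lambda$. It would be useful to have an equally short argument in which a variance replaces the diameter.

## A Complete Proofs

### A.1 Proof for Section 3

*Proof of Lemma 3.1.* Let $(Z,Z')$ be a coupling of $\mu$ and $\mu'$, independent of $U_0$. Then $(F_{U_0}(Z),F_{U_0}(Z'))$ couples $\mu P$ and $\mu'P$ at cost at most $L\,\mathbb E\,d(Z,Z')$. This proves the contraction, and point masses give $\kappa\ge1-L$.

Fix $x\in X$. The points $z_m=F_{U_0}\circ\dots\circ F_{U_{m-1}}(x)$ satisfy $d(z_m,z_{m'})\le L^mD_X$ for $m'\ge m$, so they converge to a random point $z\in X$. We have $z=F_{U_0}(z')$, where $z'$ is the same limit built from $U_1,U_2,\dots$. Since $z'$ is independent of $U_0$ and distributed as $z$, the law $\pi$ of $z$ is invariant.

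For any coupling $(Z,Z')$ of $P(x,\cdot)$ and $P(x',\cdot)$,

$$\|P\psi(x)-P\psi(x')\|=\|\mathbb E[\psi(Z)-\psi(Z')]\|\le K\,\mathbb E\,d(Z,Z').$$

By (1) and iteration, $P^j\psi$ is $K(1-\kappa)^j$-Lipschitz. Invariance gives

$$P^j\psi(x)-\pi(\psi)=\int\big(P^j\psi(x)-P^j\psi(x')\big)\,\pi(dx'),$$

and (2) follows. This last step applies to any invariant law. Letting $j\to\infty$, any two invariant laws agree on Lipschitz functions and hence coincide. □

### A.2 Proof for Section 4

We use Grönwall's lemma in its simplest form: if $M$ is continuous, $a\ge0$, and $M(t)\le1+a\int_0^tM$ for all $t\ge0$, then $M(t)\le e^{at}$. Indeed, $e^{-at}\big(1+a\int_0^tM\big)$ starts at $1$ and has nonpositive derivative.

*Proof of Theorem 4.1.* Fix $\theta>0$ and let $\mathcal F_k=\sigma(x_0,\dots,x_k)$. For integers $k\ge1$ and real $t\ge0$, define

$$\xi_k=\frac{\theta}{KD_X}\big(\psi(x_k)-\pi(\psi)\big),\qquad S_t=\int_0^t\xi_{\lceil s\rceil}\,ds .$$

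Let $0<s\le t$ and $k=\lceil s\rceil$. Both $S_s$ and $\xi_k$ are $\mathcal F_k$-measurable. The increment $S_t-S_s$ is a finite combination of $\xi_k,\xi_{k+1},\dots$ with deterministic coefficients in $[0,1]$. By (2) and the Markov property,

$$\|\xi_k\|\le\theta,\qquad \big\|\mathbb E[S_t-S_s\mid\mathcal F_k]\big\|\le\theta\sum_{j\ge0}(1-\kappa)^j=\frac\theta\kappa. \tag{6}$$

The function $\Phi(z)=\cosh\|z\|$ is smooth, being an entire function of $\|z\|^2$, and $\nabla\Phi(0)=0$. For $r=\|z\|>0$, its Hessian has eigenvalue $\cosh r$ along $z$ and eigenvalue $(\sinh r)/r\in[1,\cosh r]$ on $z^\perp$. At $0$ the Hessian is the identity. Hence

$$\|\nabla^2\Phi(z)\|_{\rm op}\le\Phi(z). \tag{7}$$

The function $s\mapsto\Phi(S_s)+\langle\nabla\Phi(S_s),S_t-S_s\rangle$ is continuous and piecewise smooth. It equals $1$ at $s=0$ and $\Phi(S_t)$ at $s=t$. The two gradient terms in its derivative cancel, so

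$$\Phi(S_t)=1+\int_0^t\big\langle\nabla^2\Phi(S_s)\,\xi_{\lceil s\rceil},\;S_t-S_s\big\rangle\,ds. \tag{8}$$

All these quantities are bounded on bounded time intervals, so Fubini's theorem applies and $M(t):=\mathbb E\Phi(S_t)$ is continuous. Take expectations in (8), condition the integrand on $\mathcal F_{\lceil s\rceil}$, and use (6) and (7):

$$M(t)=1+\int_0^t\mathbb E\Big\langle\nabla^2\Phi(S_s)\,\xi_{\lceil s\rceil},\;\mathbb E[S_t-S_s\mid\mathcal F_{\lceil s\rceil}]\Big\rangle\,ds\le1+\frac{\theta^2}{\kappa}\int_0^tM(s)\,ds .$$

Thus $M(T)\le e^{\theta^2T/\kappa}$. Since $S_T=\theta T(\overline\psi_T-\pi(\psi))/(KD_X)$ and $\cosh r\ge e^r/2$, Markov's inequality gives

$$\mathbb P\big(\|\overline\psi_T-\pi(\psi)\|\ge\varepsilon\big)\le2\exp\left(\frac{\theta^2T}{\kappa}-\frac{\theta T\varepsilon}{KD_X}\right).$$

Choose $\theta=\kappa\varepsilon/(2KD_X)$. □

### A.3 Proof for Section 5

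Viewing a Gram matrix as a vector, and the algebra used below, are standard in regularized least squares; see, for example, [16].

*Proof of Theorem 5.1.* The map $\phi y$ is $(YL_\phi+BL_y)$-Lipschitz by the product rule. The map $\phi\phi^\top$ is $2BL_\phi$-Lipschitz into the Euclidean space $(\mathbb R^{p\times p},\|\cdot\|_{\rm F})$, because

$$\|uu^\top-vv^\top\|_{\rm F}=\|(u-v)u^\top+v(u-v)^\top\|_{\rm F}\le(\|u\|+\|v\|)\,\|u-v\| .$$

Apply Theorem 4.1 to each map, with its Lipschitz constant $K$ and $\varepsilon=2KD_X\eta$. (If $K=0$, the deviation is zero.) Each bound fails with probability at most $\delta/2$, which proves (4).

The definitions of the two weight vectors give

$$(G_T+\lambda I)(\widehat w_{\lambda,T}-w_\lambda^\star)=(b_T-b)-(G_T-G)w_\lambda^\star .$$

Both $G_T$ and $G$ are positive semidefinite. Hence $\|(G_T+\lambda I)^{-1}\|_{\rm op}\le1/\lambda$ and $\|w_\lambda^\star\|\le\|b\|/\lambda\le BY/\lambda$. On the event (4),

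$$\|\widehat w_{\lambda,T}-w_\lambda^\star\|\le\frac{\|b_T-b\|}{\lambda}+\frac{BY\,\|G_T-G\|_{\rm F}}{\lambda^2}\le4A_\lambda\eta .$$

Finally, completing the square and using $\|G\|_{\rm op}\le B^2$ gives, for every $w$,

$$\mathcal R_\lambda(w)-\mathcal R_\lambda(w_\lambda^\star)=(w-w_\lambda^\star)^\top(G+\lambda I)(w-w_\lambda^\star)\le(B^2+\lambda)\|w-w_\lambda^\star\|^2 .$$

This proves (5). □

## B Complements

Nothing in this appendix is used in Appendix A.

### B.1 A better constant for stationary scalar averages

**Proposition B.1.** *In Theorem 4.1, suppose that $n=1$ and $x_0\sim\pi$. Then (3) holds with $\sqrt2-1$ in place of $1/4$.*

*Proof.* The function $g=(\psi-\pi(\psi))/(KD_X)$ takes values in an interval of length one containing $0$. Write this interval as $[\frac{m-1}2,\frac{m+1}2]$ with $|m|\le1$. The absolute value lies below its chord, so

$$|g|\le mg+\tfrac12(1-m^2).$$

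Define $\xi_k$ and $S_t$ as in Appendix A.2, with $\theta=\kappa\tau$ and $0<\tau<1$, and now put $M(t)=\mathbb Ee^{S_t}$. With the exponential in place of $\Phi$, identity (8) gains the term $S_t$, whose mean is zero by stationarity. Using (6), the chord bound, and $\int_0^te^{S_s}\xi_{\lceil s\rceil}\,ds=e^{S_t}-1$, we obtain

$$M(t)-1\le\tau\int_0^t\mathbb E\big[e^{S_s}|\xi_{\lceil s\rceil}|\big]\,ds\le\tau m\,(M(t)-1)+\frac{\kappa\tau^2(1-m^2)}2\int_0^tM(s)\,ds .$$

Set $v=1-\tau m>0$ and $\rho=\sqrt{1-\tau^2}$. Then

$$\frac{\tau^2(1-m^2)}{2v}=1-\frac{\rho^2+v^2}{2v}\le1-\rho,$$

so Grönwall's lemma gives $M(T)\le e^{\kappa T(1-\rho)}$. For $u>0$, Markov's inequality with $\tau=u/\sqrt{1+u^2}$ yields

$$\mathbb P(\overline g_T\ge u)\le e^{\kappa T(1-\rho-\tau u)}=\exp\left(-\frac{\kappa T u^2}{1+\sqrt{1+u^2}}\right).$$

For $u\le1$ this is at most $e^{-(\sqrt2-1)\kappa Tu^2}$, and for $u>1$ the event is empty. Apply the same bound to $-g$ and take $u=\varepsilon/(KD_X)$. □

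### B.2 Contractive reservoirs need not have a spectral gap

Take $X=[0,1]$ and $F_s(x)=(x+s)/2$, with $s$ uniform on $\{0,1\}$. This classical example also appears in [15, Appendix C]. Here $\kappa\ge1/2$ and the invariant law is Lebesgue measure. Let $h$ be the cosine function rescaled to have period one, and put $h_k(x)=h(2^kx)$ for $k\ge0$. These functions have mean zero and equal $L^2$ norms, and $Ph_k=h_{k-1}$ for $k\ge1$. Every power of $P$ therefore has norm one on the mean-zero subspace of $L^2$. Inequalities that require an absolute $L^2$ spectral gap, such as the one in [8], do not apply to this reservoir.
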